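\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\scite}{\mathrm{sumCite}}
\newcommand{\ucite}{\mathrm{unionCite}}
\newcommand{\fcite}{\mathrm{fusionCite}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}

\title{H-Index Manipulation by Unrestricted Merging:\\
The Exact Approximation Threshold for the Union Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Authors can raise their H-index on Google Scholar by merging articles. In the
model of van Bevern et al.\ for this platform, any articles may be merged, and a
merged article is credited with the union of the citations of its members.
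Finding the best merges is NP-hard. We determine exactly how much protection this
hardness offers. Let $\alpha=0.7407\ldots$ be the positive solution of
$\alpha=1-e^{-1/\alpha}$. For every fixed $\eps>0$, a deterministic
polynomial-time algorithm attains an $(\alpha-\eps)$-fraction of the largest
achievable H-index, whereas attaining an $(\alpha+\eps)$-fraction is NP-hard.
This follows from an optimal trade-off between the number of merged articles and
their citation counts. For every fixed real $T\ge1$ and all sufficiently
large~$h$, if $h$ merged articles with $L$ citations each can be formed, then one
can efficiently form $(1-\eps)h/T$ merged articles with $(1-e^{-T}-\eps)L$
citations each. The main step is an inequality showing that keeping suitable
pairs of articles together makes up for the indivisibility of articles.
\end{abstract}

\section{Introduction}

The H-index of a researcher is the largest number $h$ such that $h$ of the
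researcher's articles are cited at least $h$ times each~\cite{Hir05}. Google
Scholar lets the owner of a profile declare several entries to be versions of one
article. By merging unrelated entries, the owner can turn several rarely cited
articles into one that counts towards the index.

De Keijzer and Apt~\cite{KA13} showed that choosing the merges optimally is
strongly NP-hard when citation counts are added up. Van Bevern, Komusiewicz,
Niedermeier, Sorge, and Walsh~\cite{BKNSW16} observed that Google Scholar instead
took the \emph{union} of the sets of citing articles. They proved that, under this
measure, it is NP-hard even to decide whether any improvement is possible.

These results leave open whether computational complexity is a real obstacle to
manipulation, since a manipulator does not need an optimal solution. For added
citation counts, the obstacle is slight: approximation schemes for \textsc{Bin
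Covering} come arbitrarily close to the optimum. We settle the question for the
union measure.
\begin{enumerate}
\item We show that, when merges are unrestricted and unless $\mathrm P=\mathrm{NP}$,
  the fraction of the optimal H-index that can be guaranteed in polynomial time
  has supremum exactly $\alpha=0.7407\ldots$, where $\alpha=1-e^{-1/\alpha}$.
\item We determine the whole trade-off behind this number, that is, how many
  citations per merged article one gains by settling for fewer merged articles,
  provided that the number of merged articles is large.
\item We derive a constant-factor approximation for unrestricted merges under the
  third citation measure of~\cite{BKNSW16}, where a merge can destroy citations
  of other articles.
\end{enumerate}

\paragraph{Related work.}
Research following~\cite{KA13,BKNSW16} has treated the undoing of
merges~\cite{BKM16}, the $g$-index and the $i10$-index~\cite{PE16}, and the
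CD~index~\cite{Yan26}. It concentrates on exact and parameterized complexity. We
know of no earlier study of approximation for the union measure.

The number of distinct citing articles is a coverage function and hence
submodular. Forming exactly $h$ merged articles so that the least cited one has
as many citations as possible is thus a case of max-min allocation with identical
submodular valuations. For that problem, Boehmer~\cite{Boe26} recently improved
the ratio $10/27$ of Uziahu and Feige~\cite{UF23} to $2/5$. This yields a
$2/5$-approximation for the H-index, the best guarantee that we could read off
from the literature. For the \emph{average} value of the $h$ bundles, the ratio
$1-1/e$ is achievable~\cite{Von08} and optimal, even for identical coverage
functions~\cite{KLMM08}. That hardness bound does not apply to the H-index, because
the manipulator may form fewer than $h$ bundles.

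The function $1-e^{-T}$ is familiar from the task of selecting a \emph{single}
set while exceeding a budget by a factor of about~$T$; see Feige~\cite{Fei98} and
Feldman and Kuhnle~\cite{FK25}. Our hardness proof adapts the reductions
of~\cite{Fei98,KLMM08}. Our main contribution is the matching algorithm. Two of
its auxiliary steps use known ideas: an energy-increment argument as in the weak
regularity lemma of Frieze and Kannan~\cite{FK99}, and the cutting of alternating
paths into short segments as in the rounding of matchings by Chekuri, Vondr\'ak,
and Zenklusen~\cite{CVZ11}.

\subsection{The model}

We use the model of~\cite{BKNSW16}. A directed \emph{citation graph} $D=(V,A)$
has an arc $(u,v)$ if article $u$ cites article $v$, and $W\subseteq V$ is the
manipulator's profile. Let $N(v)$ be the set of articles citing $v$, and let
$N(P):=\bigcup_{v\in P}N(v)$. Merging produces a partition $\mathcal P$ of~$W$,
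whose parts we call \emph{merged articles} regardless of their size. The citations
of a part $P$ are counted by one of the measures
\begin{align*}
 \scite(P)&:=\textstyle\sum_{v\in P}|N(v)|,\\
 \ucite(P)&:=|N(P)|,\\
 \fcite(P)&:=|N(P)\setminus W|
   +|\{P'\in\mathcal P\setminus\{P\} : P'\cap N(P)\neq\emptyset\}|.
\end{align*}
The H-index of $\mathcal P$ is the largest $h$ for which $h$ parts have at least
$h$ citations each. For a measure~$\mu$, we consider the following problem.
\begin{quote}
\textsc{Maximum H-Index}$(\mu)$\\
\textbf{Input:} A citation graph $D=(V,A)$ and a set $W\subseteq V$.\\
\textbf{Task:} Find a partition of $W$ of maximum H-index with respect to $\mu$.
\end{quote}
We denote the maximum by $\OPT$. An \emph{$r$-approximation} is a partition with
H-index at least $r\cdot\OPT$.

Throughout, any articles may be merged, as on Google Scholar. The model
of~\cite{BKNSW16} also allows one to demand that each part be a clique in a given
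compatibility graph. With arbitrary compatibility graphs, no constant ratio is
possible unless $\mathrm P=\mathrm{NP}$. Indeed, replace each vertex of an
$n$-vertex graph by $n$ pairwise nonadjacent twins, each cited by one private
article. The optimal H-index is then the clique number, which is NP-hard to
approximate within any constant~\cite{AS98}.

\subsection{Our results}

Let $\alpha=0.7407\ldots$ be the unique positive solution of
$\alpha=1-e^{-1/\alpha}$. Table~\ref{tab} gives an overview.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, an $(\alpha-\eps)$-approximation for
\textsc{Maximum H-Index}$(\ucite)$ is computable in deterministic polynomial time.
Computing an $(\alpha+\eps)$-approximation is NP-hard.
\end{theorem}

Both claims come from results that treat the two roles of $h$ separately. An
\emph{$(h,L)$-packing} is a family of at least $h$ pairwise disjoint sets
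$P\subseteq W$ with $\ucite(P)\ge L$.

\begin{theorem}\label{thm:alg}
For all fixed $T\ge1$ and $0<\eps<1/2$, there are a constant $h_0$ and a
deterministic polynomial-time algorithm with the following property. Given $D$,
$W$, and integers $h\ge h_0$ and $L\ge1$ for which an $(h,L)$-packing exists, it
finds a $\bigl((1-\eps)h/T,\ (1-e^{-T}-\eps)L\bigr)$-packing.
\end{theorem}

\begin{theorem}\label{thm:hard}
For all fixed $T\ge1$ and $\eps>0$, it is NP-hard to distinguish instances
$(D,W,h)$ that have an $(h,h)$-packing from those that have no
$\bigl(h/T,\ (1-e^{-T}+\eps)h\bigr)$-packing. This holds even if all arcs lead from
$V\setminus W$ to $W$.
\end{theorem}

\begin{table}[t]
\centering
\caption{Approximability of \textsc{Maximum H-Index} with unrestricted merges, for
fixed $\eps>0$. The ratio for $\scite$ follows from the asymptotic approximation
scheme for \textsc{Bin Covering}~\cite{CJK01} and exhaustive search for
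small~$\OPT$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Measure & Polynomial time & NP-hard\\
\midrule
$\scite$ & $1-\eps$ & exact solution \cite{KA13}\\
$\ucite$ (Theorem~\ref{thm:main}) & $\alpha-\eps$ & $\alpha+\eps$\\
$\fcite$ (Corollary~\ref{cor:fusion}) & $1/11$ & $\alpha+\eps$\\
\bottomrule
\end{tabular}
\end{table}

The constant $\alpha$ is easy to guess. If every article has very few citations,
then distributing the articles at random among $h/T$ parts gives almost every
part at least about $(1-e^{-T})L$ citations. The choice $T=1/\alpha\approx1.35$
balances the two losses.

The difficulty is that articles are indivisible. Suppose that each of $h$ optimal
parts consists of five articles, which split the same $h$ citing articles into
random fifths. Merging six unrelated articles collects a fraction
$1-(4/5)^6<0.738$ of the citations. Merging seven leaves only $5h/7<0.715h$ parts.
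Both fall short of $\alpha$, however large $h$ is. The algorithm therefore has to
find articles that complement each other, yet packing groups of three or more
prescribed articles is NP-hard in general.

In Section~\ref{sec:pairs}, we prove that groups of \emph{two} always suffice,
whatever the sizes of the articles and for every real $T\ge1$. Pairs can be
handled by matching theory, and Section~\ref{sec:alg} uses this to prove
Theorem~\ref{thm:alg}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}, and
Section~\ref{sec:hindex} returns to the H-index. The degree of the running time
grows quickly as $\eps\to0$, so the algorithm classifies the problem and is not
meant for practical use.

\subsection{Preliminaries}

We write $[k]:=\{1,\dots,k\}$. Besides linear programming and the minimax theorem,
we use two classic results.

By \emph{Edmonds' theorem}~\cite{Edm65}, nonnegative edge weights on a multigraph
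form a convex combination of matchings if and only if the weight at each vertex is
at most one and the weight inside each vertex set $O$ of odd size is at most
$\lfloor|O|/2\rfloor$.

The \emph{Efron--Stein inequality}~\cite[Theorem~3.1]{BLM13} states that a
square-integrable function $Z$ of independent random variables satisfies
$\Var Z\le\sum_i\E[\Var_iZ]$. Here, $\Var_i$ is the variance over the $i$th
variable with all others held fixed.

\section{Mixing articles while keeping pairs together}\label{sec:pairs}

In this section, we prove the inequality on which the algorithm rests. To motivate
it, think of many similar merged articles, each of which has one article in each of
$k$ \emph{slots}. Fix a citing article, and let $x_i$ be the probability that slot
$i$ of a random one of them supplies this citation. We build a new merged article
from several \emph{blocks} of slots, taking each block from an independently
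chosen old one. A block $b$ then supplies the citation with probability
$x(b):=\sum_{i\in b}x_i$.

Formally, let $k$ be even. A \emph{recipe} is a multiset $R$ of subsets of $[k]$,
called blocks, that consists of a partition of $[k]$ into pairs and any finite
number of singletons. Let $n_i(R)$ be the number of blocks containing~$i$. We would
like to use each slot at most $T$ times on average. In the dual view, slots have
prices, and a recipe has to respect a budget of~$T$.

\begin{lemma}\label{lem:core}
Let $k$ be even, let $T\ge1$, and let $p_1,\dots,p_k>0$ sum to one. There is a
random recipe $R$ that always satisfies $\sum_ip_in_i(R)\le T$ and such that, for
all $x\in\mathbb R_{\ge0}^k$ with $x([k])\le1$,
\[
 \E\Bigl[1-\prod_{b\in R}(1-x(b))\Bigr]\ \ge\ (1-e^{-T})\,x([k]).
\]
\end{lemma}

If the budget had to hold only in expectation, then independent Poisson numbers of
singletons would achieve this bound. A strict budget leaves a remainder that
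cannot be spent evenly. We quantify the resulting loss and then show that the pairs
make up for it.

\paragraph{The random recipe.}
Let $k=2J$ and sort the slots so that $p_1\ge\dots\ge p_k$. The recipe starts with
the pairs $\{2l-1,2l\}$ for $l\in[J]$, which cost one in total. Put
\[
 a_l:=p_{2l-1}\qquad\text{and}\qquad j(t):=|\{l\in[J]:a_l>t\}|\quad(t\ge0).
\]
Starting with the remaining budget $t=T-1$, repeat the following while $j(t)<J$.
Draw a slot $i>2j(t)$ with probability proportional to $e^{-p_i}$, add the block
$\{i\}$, and decrease $t$ by~$p_i$. Since $p_i\le a_{j(t)+1}\le t$, the budget
never becomes negative. The process ends after at most $T/p_k$ steps, and it does
not depend on~$x$.

\medskip
For the analysis, fix $x\ge0$ with $x([k])=1$. Let $y_l:=x_{2l-1}+x_{2l}$, let
$X_0:=P_0:=0$, and, for $r\in[J]$, let
\[
 X_r:=y_1+\dots+y_r,\qquad P_r:=p_1+p_2+\dots+p_{2r-1}.
\]
Define
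\[
 s(t):=\min_{0\le r\le j(t)}(1-X_r)(1+P_r)
 \qquad\text{and}\qquad
 \Delta:=\int_0^\infty(1-s(t))\,dt .
\]
The function $s$ is nondecreasing and takes values in $[0,1]$. It equals $0$ where
$j(t)=J$ and $1$ where $j(t)=0$. It will be a lower bound on the rate at which
budget is converted into coverage, and $\Delta$ will bound the total loss.

\begin{lemma}\label{lem:singles}
The product of $1-x_i$ over all singletons $\{i\}$ of the random recipe has
expectation at most $e^{-(T-1)+\Delta}$.
\end{lemma}

\begin{proof}
Let $\Phi(t):=\int_0^ts(t')\,dt'$, and let $\Pi$ be the product over the singletons
drawn so far. We show that $\Pi e^{-\Phi(t)}$ is a supermartingale. Consider a step
with budget $t$, and write $j=j(t)<J$ and $s=s(t)$. Monotonicity of $s(\cdot)$ gives
$\Phi(t)-\Phi(t-p_i)\le sp_i$. Hence, it suffices to show that
\begin{equation}\label{eq:drift}
 \sum_{i>2j}e^{-p_i}\bigl((1-x_i)e^{sp_i}-1\bigr)\le0 .
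\end{equation}
By convexity, $e^{sp}-1\le s(e^p-1)$ for $p\ge0$. Thus, the $i$th term is
\[
 e^{-p_i}(e^{sp_i}-1)-x_ie^{-(1-s)p_i}\ \le\ sp_i-x_ie^{-(1-s)p_i}.
\]
If $j=0$, then $s=1$, and the sum is at most $\sum_i(p_i-x_i)=0$. If $j\ge1$, then
$e^{-(1-s)p_i}\ge1-p_{2j}$ for all $i>2j$, and the sum is at most
\begin{align*}
 s(1-P_j-p_{2j})-(1-p_{2j})(1-X_j)
 &\le(1-X_j)\bigl((1+P_j)(1-P_j-p_{2j})-(1-p_{2j})\bigr)\\
 &=-(1-X_j)P_j(P_j+p_{2j})\ \le\ 0 .
\end{align*}
This proves~\eqref{eq:drift}. When the process ends, $j(t)=J$ and so $\Phi(t)=0$.
The final product therefore has expectation at most $e^{-\Phi(T-1)}$, and
$\Phi(T-1)\ge T-1-\Delta$.
\end{proof}

\begin{lemma}\label{lem:pairs}
The pairs satisfy $\prod_{l\in[J]}(1-y_l)\le e^{-1-\Delta}$.
\end{lemma}

\begin{proof}
We first bound $\Delta$ by a linear expression in the $y_l$. Let $r(t)\le j(t)$ be
the smallest index attaining the minimum in $s(t)$. Let $c_l$ be the Lebesgue
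measure of $\{t\ge0:r(t)\ge l\}$. Since $j(t)\ge l$ holds only for $t<a_l$, we
have $c_l\le a_l$. The numbers $q_l:=P_l-P_{l-1}$ sum to at most one. As
$q_1=p_1$ and $q_l=p_{2l-2}+p_{2l-1}$ for $l\ge2$, they satisfy
\begin{equation}\label{eq:q}
 q_1\ge c_1\qquad\text{and}\qquad q_l\ge2c_l\quad(l\ge2).
\end{equation}
Put $Q:=\int_0^\infty P_{r(t)}\,dt=\sum_lq_lc_l$. The integral of $P_{r(t)}$ over
$\{t:r(t)\ge l\}$ is at most $\min\{c_l,Q\}$. With $z_1:=c_1+Q$ and $z_l:=2c_l$ for
$l\ge2$, we obtain
\begin{equation}\label{eq:Delta}
\begin{split}
 \Delta&=\int_0^\infty\bigl(X_{r(t)}(1+P_{r(t)})-P_{r(t)}\bigr)\,dt\\
 &=\sum_ly_l\int_{\{t\,:\,r(t)\ge l\}}(1+P_{r(t)})\,dt-Q
 \ \le\ \sum_ly_lz_l-Q .
\end{split}
\end{equation}

Next, we bound the product. For $y\in[0,1]$ and $z\ge0$, we have
$(1-y)(1+z)\le e^{z-y-yz}$ and $\ln(1+z)\ge2z/(2+z)$. Together, these give
\begin{equation}\label{eq:tangent}
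 1-y\le\exp\Bigl(-y-yz+\frac{z^2}{2+z}\Bigr).
\end{equation}
By the Cauchy--Schwarz inequality and~\eqref{eq:q},
\[
 \frac{z_1^2}{2+z_1}\le\frac{c_1^2}{1+c_1}+\frac{Q^2}{1+Q}
 \le\frac{q_1c_1}{1+c_1}+\frac{Q^2}{1+Q},
 \qquad
 \frac{z_l^2}{2+z_l}=\frac{2c_l^2}{1+c_l}\le\frac{q_lc_l}{1+c_l}\quad(l\ge2).
\]
The function $c\mapsto c/(1+c)$ is concave and vanishes at zero, and
$\sum_lq_l\le1$. Jensen's inequality thus yields
\begin{equation}\label{eq:jensen}
 \sum_l\frac{z_l^2}{2+z_l}\le\frac{Q}{1+Q}+\frac{Q^2}{1+Q}=Q .
\end{equation}
Multiply~\eqref{eq:tangent} over all $(y_l,z_l)$. Using $\sum_ly_l=1$,
then~\eqref{eq:jensen}, and then~\eqref{eq:Delta}, we get
$\prod_l(1-y_l)\le\exp(-1-\sum_ly_lz_l+Q)\le e^{-1-\Delta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
If $x([k])=1$, then Lemmas~\ref{lem:singles} and~\ref{lem:pairs} give
$\E\prod_{b\in R}(1-x(b))\le e^{-T}$. For such an $x$ and every recipe $R$, the
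function $\theta\mapsto1-\prod_{b\in R}(1-\theta x(b))$ is concave on $[0,1]$ and
vanishes at zero. Hence, the claim also holds for all $\theta x$ with
$\theta\in[0,1]$.
\end{proof}

\section{Forming many well-cited articles}\label{sec:alg}

In this section, we prove Theorem~\ref{thm:alg}. We compute a fractional packing,
divide it into classes of similar members, and choose recipes for each class. We
then select disjoint blocks by rounding a fractional matching and assemble the
blocks into merged articles.

By increasing $T$ slightly and decreasing $\eps$, we may assume that $T$ is
rational. Let $K\ge4$ be an integer that is sufficiently large in terms of $T$ and
$\eps$, and put
\[
 \eta:=\frac1K,\qquad \Gamma:=\lceil4TK^2\rceil,\qquad
 \delta:=\frac{\eta}{12\Gamma^2},\qquad \rho:=\frac{1-\eta}{(1+\eta)T}.
\]
Later, we choose a small rational constant $\xi>0$ and, last of all, $h_0$. Unless
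stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on
$T$ and~$K$.

Products, exponentials, and inequalities of vectors in $\mathbb R^V$ are meant
coordinatewise. The \emph{mass} of $z\in\mathbb R^V$ is
$m(z):=\frac1L\sum_{u\in V}z(u)$. We equip $\mathbb R^V$ with the inner product
\[
 \langle z,z'\rangle:=m(zz')+m(z)m(z')
\]
and its norm $\|\cdot\|$. For $c\in[0,1]^V$, we have $m(c^2)\le m(c)$, so the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
 |m(z(1-c))|=|m(z)-m(zc)|\le\sqrt{1+m(c)}\;\|z\| .
\end{equation}

A \emph{piece} on a set $S$ of one or two articles of $W$ is a vector
$z\in[0,1]^V$ with $m(z)\le1$ that vanishes outside $N(S)$. Every piece satisfies
$\|z\|^2\le2m(z)$. If $z_1,z_2,\dots$ are pieces on $S_1,S_2,\dots$, then
\begin{equation}\label{eq:cover}
 \ucite\Bigl(\bigcup_iS_i\Bigr)\ \ge\ L\cdot m\Bigl(1-\prod_i(1-z_i)\Bigr).
\end{equation}

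\subsection{A fractional packing}

Add $Kh$ uncited articles to $W$. They can be dropped from the output without
harm. A \emph{draft} is a set $B=\{v_{B,1},\dots,v_{B,K}\}$ of $K$ articles of $W$,
equipped with the following data:
\begin{itemize}
\item for each $i\in[K]$, a \emph{lead piece} $z_{B,i}$ on $\{v_{B,i}\}$, and
\item for each $v\in W$, a \emph{minor piece} $z'_{B,v}$ on $\{v\}$ of mass at most
  $\eta$, with a multiplicity $y_{B,v}\ge0$.
\end{itemize}
Writing $d_B:=\sum_vy_{B,v}z'_{B,v}$, we require that
$z_{B,1}+\dots+z_{B,K}+d_B$ be at most one in each coordinate and have mass one.

\begin{lemma}\label{lem:lp}
If an $(h,L)$-packing exists, then one can compute in polynomial time drafts $B$
and weights $w_B>0$ with $\sum_Bw_B=h$ such that
\begin{align}
 \sum_{B\ni v}w_B+\sum_Bw_By_{B,v}&\le1&&\text{for all }v\in W,\label{eq:load}\\
 \sum_Bw_B\lfloor|B\cap O|/2\rfloor&\le\lfloor|O|/2\rfloor
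   &&\text{for all }O\subseteq W\text{ with }|O|\le K.\label{eq:odd}
\end{align}
\end{lemma}

\begin{proof}
For each $K$-subset $B$ of $W$, in a fixed order of its elements, introduce
nonnegative variables for $w_B$, $w_Bz_{B,i}$, $w_By_{B,v}$, and
$w_By_{B,v}z'_{B,v}$. All requirements are linear in these variables, which gives a
linear program of polynomial size. From a solution, we recover the drafts by
division, omitting sets of weight zero and setting minor pieces of multiplicity
zero to zero.

To see feasibility, take $h$ sets of an $(h,L)$-packing of the original instance
and add $K$ of the uncited articles to each. For each set, choose exactly $L$
articles citing it, and assign each of them to one member that it cites. Let $B$
consist of the $K$ members with the most assigned articles. Every other member has
at most $L/K$ of them and gets multiplicity one; all remaining multiplicities are
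zero. Use the indicator vectors of the assigned articles as pieces, and set
$w_B=1$. Disjointness of the $h$ sets implies~\eqref{eq:load} and~\eqref{eq:odd}.
\end{proof}

\subsection{Classes of similar drafts}

For a set $C$ of drafts, let $w(C):=\sum_{B\in C}w_B$. A \emph{random draft of $C$}
equals $B$ with probability $w_B/w(C)$, and $\E_C$ is the corresponding
expectation. The \emph{spread} of a random vector $\zeta$ is
$\max_{\|a\|\le1}\Var\langle a,\zeta\rangle$. Let
$\zeta_B:=(z_{B,1},\dots,z_{B,K})$, viewed in the orthogonal sum of $K$ copies of
$\mathbb R^V$. Then $\|\zeta_B\|^2\le2$.

\begin{lemma}\label{lem:classes}
In polynomial time, one can compute $O(1)$ disjoint sets of drafts, called
\emph{classes}, of total weight at least $(1-\eta)h$ such that, for a random draft
$B$ of any class, $\zeta_B$ has spread at most~$\delta$.
\end{lemma}

\begin{proof}
For a set $C$, let $\bar\zeta_C:=\E_C\zeta_B$. Call $C$ \emph{bad} if there is a
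$B'\in C$ such that
$Y_B:=\langle\zeta_B-\bar\zeta_C,\zeta_{B'}-\bar\zeta_C\rangle$ satisfies
$\E_CY_B^2>\delta^2$. The average of $\E_CY_B^2$ over a random draft $B'$ of $C$ is
the sum of the squared eigenvalues of the covariance operator of $\zeta_B$. The
spread is the largest of these eigenvalues. Thus, it is at most $\delta$ if $C$ is
not bad.

Suppose that $C$ is bad. As $\zeta_B$ and $\bar\zeta_C$ are nonnegative vectors, we
have $\|\zeta_B-\bar\zeta_C\|\le2$ for all $B\in C$. Hence $|Y_B|\le4$ and
$\E_C|Y_B|\ge\delta^2/4$. Split $C$ in two according to whether $Y_B\ge0$, and let
$C(B)$ be the half containing~$B$. Then
\[
 \frac{\delta^2}{4}\le\E_C|Y_B|
 =\E_C\bigl|\langle\bar\zeta_{C(B)}-\bar\zeta_C,\zeta_{B'}-\bar\zeta_C\rangle\bigr|
 \le2\bigl(\E_C\|\bar\zeta_{C(B)}\|^2-\|\bar\zeta_C\|^2\bigr)^{1/2}.
\]
Start with the set of all drafts. As long as the bad sets have total weight more
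than $\eta h$, split all of them. Each such round increases
$\sum_Cw(C)\|\bar\zeta_C\|^2$ by at least $\eta\delta^4h/64$, and this sum never
exceeds $2h$. So there are $O(1)$ rounds. Finally, discard the bad sets.
\end{proof}

\subsection{Choosing recipes}

We use recipes on $k=2K$ slots. The first $K$ slots stand for the lead pieces.
Each of the others stands for an $\eta$-fraction of the minor pieces. For a class
$C$, define vectors
\[
 x^C_i:=\E_Cz_{B,i}\quad(i\le K),\qquad x^C_i:=\eta\,\E_Cd_B\quad(i>K),
\]
and let $x^C(b):=\sum_{i\in b}x^C_i$. The vector $x^C([k])$ is at most one in each
coordinate and has mass one. The \emph{value} of a recipe $R$ for $C$ is
\[
 \val_C(R):=m\Bigl(1-\prod_{b\in R}\bigl(1-(1-2\eta)x^C(b)\bigr)\Bigr).
\]
Fix a rational $\beta$ between $1-e^{-T}-3\eta$ and $1-e^{-T}-2\eta$. Call $R$
\emph{good for $C$} if $\sum_in_i(R)\le\Gamma$ and $\val_C(R)\ge\beta$.

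\begin{lemma}\label{lem:recipes}
For each class $C$, one can compute in polynomial time a probability distribution
$\pi_C$ on the good recipes such that $\sum_R\pi_C(R)n_i(R)\le(1+\eta)T$ for all
$i\in[k]$.
\end{lemma}

\begin{proof}
There are $O(1)$ good recipes, so we only need to show that this linear program is
feasible. By the minimax theorem, it suffices to find, for each probability vector
$p$ on $[k]$, a good recipe with $\sum_ip_in_i(R)\le(1+\eta)T$.

Apply Lemma~\ref{lem:core} to the prices $p'_i:=(p_i+\eta/k)/(1+\eta)$. Every
outcome $R$ satisfies the required bound for $p$. Since $p_i'\ge1/(4K^2)$, it also
satisfies $\sum_in_i(R)\le\Gamma$. The random recipe does not depend on $x$, so we
may apply its guarantee to the vector $((1-2\eta)x_i^C(u))_{i\in[k]}$ for each
$u\in V$ and add up. This gives $\E\val_C(R)\ge(1-2\eta)(1-e^{-T})\ge\beta$. Thus,
some outcome is good.
\end{proof}

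A \emph{job} is a pair $j=(C,R)$ of a class and a recipe that is good for it. Its
\emph{size} $h_j:=\rho\,w(C)\pi_C(R)$ is the number of merged articles that we
intend to build from $C$ according to~$R$. If there are $n$ jobs, then we discard
those of size less than $\eta\rho h/n$. The remaining $O(1)$ jobs satisfy
\begin{equation}\label{eq:jobs}
 h_j=\Omega(h)\qquad\text{and}\qquad(1-2\eta)\rho h\le\sum_jh_j\le\rho h .
\end{equation}

\subsection{Selecting disjoint pieces}

We describe the demands of the jobs by a family of \emph{edges}. Each edge is a
set of one or two articles and carries a piece, a color, and a weight~$\lambda$.
Parallel edges are allowed, and a \emph{matching} is a set of pairwise disjoint
edges. A job $j=(C,R)$ contributes the following edges.
\begin{itemize}
\item Each block $b\in R$ that meets $[K]$ has its own \emph{lead color} $(j,b)$;
  repeated blocks get different colors. For each $B\in C$, there is an edge
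  $\{v_{B,i}:i\in b\cap[K]\}$ of this color with piece
  $\sum_{i\in b\cap[K]}z_{B,i}$ and weight $h_jw_B/w(C)$.
\item The job has one \emph{minor color}. Let
  $\tau_j:=\eta\sum_{i>K}n_i(R)\le\eta\Gamma$. For all $B\in C$ and $v\in W$, there
  is an edge $\{v\}$ of this color with piece $z'_{B,v}$ and weight
  $\tau_jh_jw_By_{B,v}/w(C)$.
\end{itemize}

\begin{lemma}\label{lem:polytope}
The weight vector $\lambda$ is a convex combination of matchings. Moreover, the
$\lambda$-weighted total mass of the minor pieces is at most~$h$.
\end{lemma}

\begin{proof}
Fix a draft $B$ in a class $C$. By Lemma~\ref{lem:recipes}, the edges of lead
colors that arise from $B$ and contain $v_{B,i}$ have total weight at most
$\rho w_B(1+\eta)T=(1-\eta)w_B$. The average of $\eta\sum_{i>K}n_i(R)$ under
$\pi_C$ is also at most $(1+\eta)T$. So the edges of minor colors that arise from
$B$ and $v$ have total weight at most $(1-\eta)w_By_{B,v}$. As $m(d_B)\le1$, this
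proves the second claim. By~\eqref{eq:load}, it also follows that the total weight
at each article is at most $1-\eta$.

Now consider the two-element edges inside a set $O$ of odd size. If $|O|>K$, then
their weight is at most $(1-\eta)|O|/2\le(|O|-1)/2$. Let $|O|\le K$. The pairs of a
recipe are disjoint, so a draft $B$ contributes weight at most
$\rho w_B\lfloor|B\cap O|/2\rfloor$. By~\eqref{eq:odd}, the total is at most
$\lfloor|O|/2\rfloor$. Edmonds' theorem now provides a random matching containing
each two-element edge $f$ with probability $\lambda_f$. It leaves each article $v$
uncovered with probability at least the total weight of the edges $\{v\}$. Hence,
we can add these edges with the correct probabilities, too.
\end{proof}

We need a single matching that behaves like $\lambda$ for all citing articles at
once. The next lemma provides it. Its error bound does not depend on the dimension.

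\begin{lemma}\label{lem:round}
For all fixed $\kappa,\xi>0$ and all sufficiently large $h$, the following can be
done in polynomial time. The input is a convex combination $\lambda$ of matchings
and, for each edge $f$, a rational vector $a_f$ in a space with a given rational
inner product, such that
\[
 \|a_f\|\le\kappa,\qquad \|a_f\|\ge1\text{ if }|f|=2,\qquad
 \sum_f\lambda_f\|a_f\|^2\le\kappa h,\qquad
 \Bigl\|\sum_f\lambda_fa_f\Bigr\|\le\kappa h .
\]
The output is a matching $M$ with
$\|\sum_{f\in M}a_f-\sum_f\lambda_fa_f\|\le\xi h$.
\end{lemma}

\begin{proof}
In this proof, hidden constants depend only on $\kappa$. Append one coordinate to
obtain $\hat a_f:=(a_f,\|a_f\|^2)$, and define the error
$\mathcal E(M):=\sum_{f\in M}\hat a_f-\sum_f\lambda_f\hat a_f$. Let $\ell$ be a
large constant. Start with $M=\emptyset$. While $\|\mathcal E(M)\|>\xi h$, replace
$M$ by a matching of smallest error norm among those that differ from $M$ in at
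most $5\ell$ edges. The error norm never increases and thus stays $O(h)$. The
appended coordinate then shows that $\sum_{f\in M}\|a_f\|^2=O(h)$ throughout. We
prove that each iteration decreases $\|\mathcal E(M)\|^2$ by at least
$\xi^2h^2/|W|$, so that there are $O(|W|/\xi^2)$ iterations.

Let $M^*$ be a random matching with marginals $\lambda$. The intersection graph of
the symmetric difference $M\triangle M^*$ consists of paths and cycles that
alternate between $M$ and $M^*$. One-element edges occur only at the ends of
paths. Along each path or cycle, delete every $\ell$th two-element edge of $M^*$,
and let $M'$ be the rest of $M^*$. The expected number of deleted edges is at most
$\kappa h/\ell$. Each component $F$ of $M\triangle M'$ has at most $2\ell$ edges of
$M'$ and hence at most $5\ell$ edges. There are at most $|W|$ components, and each
$M\triangle F$ is a matching.

Write $\mathcal E:=\mathcal E(M)$ and $g_F:=\mathcal E(M\triangle F)-\mathcal E$.
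Then $\sum_Fg_F=\mathcal E(M')-\mathcal E$. Since $\E\,\mathcal E(M^*)=0$, we have
$\|\E\,\mathcal E(M')\|=O(h/\ell)$. Moreover,
$\sum_F\|g_F\|^2\le5\ell\sum_{f\in M\cup M^*}\|\hat a_f\|^2$, which is $O(\ell h)$
in expectation. Therefore,
\[
 \E\sum_F\bigl(\|\mathcal E+g_F\|^2-\|\mathcal E\|^2\bigr)
 \le-2\|\mathcal E\|^2+O(h/\ell)\|\mathcal E\|+O(\ell h).
\]
If first $\ell$ and then $h$ are large enough, then this is at most $-\xi^2h^2$
whenever $\|\mathcal E\|>\xi h$. Some component of some outcome thus achieves the
claimed decrease.
\end{proof}

We apply Lemma~\ref{lem:round} with one orthogonal summand for each color. An edge
of a lead color with piece $z$ gets the vector $(1,z,z\otimes z)$ in the summand of
its color. Its squared norm lies in $[1,7]$. An edge of a minor color with piece
$z$ gets the vector $z$, whose squared norm is at most $2m(z)$. Each lead color of
a job $j=(C,R)$ has total weight $h_j$, and the weighted sum of the vectors of its
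minor color is $h_j\tau_j\E_Cd_B$. Together with Lemma~\ref{lem:polytope}, this
verifies the hypotheses with $\kappa=O(1)$.

In the resulting matching, each lead color of $j$ has between $h_j-\xi h$ and
$h_j+\xi h$ edges. Let $g_j$ be the smallest of these numbers, and discard at most
$2\xi h$ edges per lead color so that exactly $g_j$ remain. For sufficiently small
$\xi$, we get the following.

\begin{lemma}\label{lem:selected}
The selected pieces of each job $j=(C,R)$ have these properties.
\begin{enumerate}
\item[(i)] A uniformly random selected piece of lead color $(j,b)$ has spread at
  most $2\delta+O(\xi)$, and its mean $\tilde x_b$ satisfies
  $\|\tilde x_b-x^C(b\cap[K])\|=O(\xi)$.
\item[(ii)] The sum of the selected minor pieces, divided by $g_j$, is a vector
  $\tilde d$ that satisfies $\|\tilde d-\sum_{b\in R}x^C(b\setminus[K])\|=O(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
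For a random draft $B$ of $C$, the piece $\sum_{i\in b\cap[K]}z_{B,i}$ has mean
$x^C(b\cap[K])$. It is the image of $\zeta_B$ under a linear map of norm at most
$\sqrt2$, so its spread is at most $2\delta$. Since $h_j=\Omega(h)$, passing to a
random selected piece changes $\E z$ and $\E[z\otimes z]$ by $O(\xi)$ in norm. Now
(i) follows from
$\Var\langle a,z\rangle=\langle a\otimes a,\E[z\otimes z]\rangle-\langle a,\E z\rangle^2$.
Claim (ii) follows in the same way from
$\sum_{b\in R}x^C(b\setminus[K])=\tau_j\E_Cd_B$.
\end{proof}

\subsection{Assembling the merged articles}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For each job $j$, create $g_j$ empty bins. For each lead color of $j$, distribute
its selected pieces by a uniformly random bijection to these bins. Put each
selected minor piece of $j$ into a uniformly random one of them. All these choices
are independent. The articles on which the pieces of a bin lie form one merged
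article. These merged articles are disjoint, because the edges form a matching.

For a bin, let $Z:=m(1-\prod_z(1-z))$, where $z$ ranges over its pieces.
By~\eqref{eq:cover}, the merged article has at least $LZ$ citations. Note that a
fixed bin of $j=(C,R)$ receives, independently, one uniformly random piece of each
lead color and each minor piece with probability $1/g_j$.

\emph{Expectation.} Set $\tilde x_b:=0$ for the blocks that do not meet $[K]$. By
independence and $1-t\le e^{-t}$, we have $\E Z\ge G((\tilde x_b)_{b\in R},\tilde d)$,
where
\[
 G((a_b)_{b\in R},d):=m\Bigl(1-e^{-d}\prod_{b\in R}(1-a_b)\Bigr)
 \qquad(a_b\in[0,1]^V,\ d\ge0).
\]
The derivative of $G$ with respect to any one argument, in direction $z$, has the
form $m(z(1-c))$ with $0\le c\le\min\{1,d+\sum_ba_b\}$. By~\eqref{eq:lip}, $G$ is
$O(1)$-Lipschitz on arguments of total mass $O(1)$. By Lemma~\ref{lem:selected}, we
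lose only $O(\xi)$ by evaluating $G$ at $a_b=x^C(b\cap[K])$ and $d=\sum_bt_b$, where
$t_b:=x^C(b\setminus[K])\le2\eta$. For numbers $a\in[0,1]$ and $t\in[0,2\eta]$,
\[
 (1-a)e^{-t}\le(1-a)(1-t+t^2)\le1-(1-t)(a+t)\le1-(1-2\eta)(a+t).
\]
Applying this to each block and each coordinate gives
\begin{equation}\label{eq:mean}
 \E Z\ge\val_C(R)-O(\xi)\ge\beta-O(\xi).
\end{equation}

\emph{Variance.} Fix all choices for the bin except one. Let $c:=1-\prod_{z'}(1-z')$,
where $z'$ ranges over the pieces that the fixed choices put into the bin. Adding a
piece $z$ increases $Z$ by $m(z(1-c))$.

If the free choice is that of a lead color, then~\eqref{eq:lip} and
Lemma~\ref{lem:selected} bound the conditional variance by
$(1+m(c))(2\delta+O(\xi))$. Here,
$\E[1+m(c)]\le1+\Gamma+\tau_j+O(\xi)\le3\Gamma$, and there are at most $\Gamma$ lead
colors. If the free choice is whether to include a minor piece $z$, then the
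conditional variance is at most $m(z)^2/g_j\le\eta\,m(z)/g_j$.

For small $\xi$, there are at most $h$ bins by~\eqref{eq:jobs}. By
Lemmas~\ref{lem:polytope} and~\ref{lem:round}, the selected minor pieces have total
mass at most $(1+O(\xi))h$. The Efron--Stein inequality now yields, again for small
$\xi$,
\begin{equation}\label{eq:var}
 \sum_{\text{bins}}\Var Z\le3\Gamma^2(2\delta+O(\xi))h+\eta(1+O(\xi))h\le2\eta h .
\end{equation}

\emph{Derandomization.} Place the pieces one at a time. Conditioned on any partial
placement, the remaining choices for a single bin are still independent. Thus, the
conditional expectations of $Z$ and $Z^2$ are computable in polynomial time by
summing over citing articles and pairs of citing articles. By the method of
conditional expectations and~\eqref{eq:var}, we find a placement with
$\sum_{\text{bins}}(Z-\E Z)^2\le2\eta h$, where $\E Z$ is the unconditional mean.

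In this placement, at most $2\eta^{1/3}h$ bins have $Z<\E Z-\eta^{1/3}$.
By~\eqref{eq:jobs} and~\eqref{eq:mean}, we obtain at least
$\bigl((1-2\eta)\rho-2\eta^{1/3}-O(\xi)\bigr)h$ merged articles, each with at least
$\bigl(1-e^{-T}-3\eta-\eta^{1/3}-O(\xi)\bigr)L$ citations. As $\rho\to1/T$ for
$\eta\to0$, the theorem follows by choosing $K$ large, then $\xi$ small, and then
$h_0$ as required by Lemma~\ref{lem:round}.
\end{proof}

\section{Hardness of improving the trade-off}\label{sec:hard}

We now prove Theorem~\ref{thm:hard} with a coverage gadget of the kind introduced by
Feige~\cite{Fei98}. In yes-instances, we need \emph{all} sets to split into covers.
As in~\cite{FHKS02,KLMM08}, this comes from the symmetry of graph coloring.

We use two known results. First, there is a $\gamma>0$ such that it is NP-hard to
distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every
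3-coloring leaves at least a $\gamma$-fraction of the edges
monochromatic~\cite{FHKS02}. Second, if a two-prover game has value at most
$1-\gamma/2$, then its $q$-fold parallel repetition has value at most $c^q$, where
$c<1$ depends only on $\gamma$ and the number of possible answers~\cite{Raz98}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $H$ be a 5-regular graph. Consider the game in which the first prover receives
a random edge and names distinct colors from $[3]$ for its ends. The second prover
receives a random end of that edge and names a color. They win if they agree on
this end. For a no-instance $H$, the value of the game is at most $1-\gamma/2$.

In the $q$-fold repetition, the question sets are $X:=E(H)^q$ and $Y:=V(H)^q$. Call
$x\in X$ and $y\in Y$ \emph{neighbors} if they are incident in each coordinate.
Each $y$ has $5^q$ neighbors, and each $x$ has $2^q$. Each $x$ has $6^q$ answers.
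For a neighbor $y$, an answer $a$ to $x$ agrees with exactly one answer
$\pi_{xy}(a)\in[3]^q$ to~$y$. Choose integer constants $r\ge2$, then $\Lambda$, and
then $q$ so that
\[
 (1-1/r)^{rT}\ge e^{-T}-\eps/3\qquad\text{and}\qquad
 rT/\Lambda+r^2\Lambda^2c^q\le\eps/3 .
\]

\emph{Construction.} Let $U$ be the set of all tuples $(y,x_1,\dots,x_r,\omega)$,
where $y\in Y$, the $x_i$ are neighbors of $y$, not necessarily distinct, and
$\omega\colon[3]^q\to[r]$ is any function. For each $x\in X$ and each answer $a$ to
$x$, let $S_{x,a}$ contain the tuples for which some $i\in[r]$ satisfies $x_i=x$ and
$\omega(\pi_{xy}(a))=i$. Let $h:=6^q|U|$. The profile $W$ has $|U|$ articles for each
set $S_{x,a}$, so $|W|=h|X|$. For each tuple in $U$, there are $6^q$ articles outside
of $W$, which cite all articles whose set contains that tuple. Thus, there are $h$
citing articles. The construction takes polynomial time.

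\emph{Yes-instances.} Fix a proper 3-coloring of $H$. Permuting the colors
separately in each of the $q$ coordinates yields $6^q$ strategies that always win.
For each $x$, every answer occurs in exactly one of them. Consider one such
strategy, with answers $a_x$ and $b_y$. The sets $S_{x,a_x}$ cover $U$, since the
tuple $(y,x_1,\dots,x_r,\omega)$ lies in $S_{x_i,a_{x_i}}$ for $i=\omega(b_y)$.
Taking $|U|$ copies of each of the $6^q$ covers gives an $(h,h)$-packing.

\emph{No-instances.} Among at least $h/T$ disjoint subsets of $W$, one has at most
$T|X|$ articles. It is therefore enough to show that any family of at most $T|X|$
sets misses more than an $(e^{-T}-\eps)$-fraction of~$U$. Let $A_x$ consist of the
answers $a$ for which $S_{x,a}$ is in the family, and draw a uniformly random tuple.
Each $x_i$ is uniform on $X$, so $\E|A_{x_i}|\le T$. Say that there is a \emph{clash}
if $\pi_{x_iy}(A_{x_i})$ and $\pi_{x_{i'}y}(A_{x_{i'}})$ intersect for some $i\ne i'$.

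With probability at least $1-rT/\Lambda$, all $A_{x_i}$ have size at most $\Lambda$.
For fixed $i\ne i'$, the probability that both lists have size at most $\Lambda$ and
their projections intersect is at most $\Lambda^2c^q$. Otherwise, the following
strategy would win with probability more than $c^q$: the first prover answers with
a random element of $A_x$, and the second prover picks a random neighbor $x'$ of $y$
and answers with the projection of a random element of $A_{x'}$. (On empty lists,
they answer arbitrarily.) Hence, a clash has probability at most $\eps/3$.

Fix $y,x_1,\dots,x_r$ without a clash. The tuple is missed if $\omega$ avoids the
value $i$ on $\pi_{x_iy}(A_{x_i})$ for every~$i$. These sets are disjoint, so this
has probability at least $(1-1/r)^{\sum_i|A_{x_i}|}$. By Jensen's inequality, the
missed fraction of $U$ is at least
\[
 \E\,(1-1/r)^{\sum_i|A_{x_i}|}-\eps/3\ \ge\ (1-1/r)^{rT}-\eps/3\ >\ e^{-T}-\eps .
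 \qedhere
\]
\end{proof}

\section{Approximating the H-index}\label{sec:hindex}

It remains to evaluate the trade-off at the point where $1/T=1-e^{-T}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps<1/2$. Let $T:=1/\alpha$, so that $1-e^{-T}=\alpha$, and let
$h_0$ be as in Theorem~\ref{thm:alg}. Try each $h\le|W|$. If an $(h,h)$-packing
exists, then there is one with at most $h^2$ articles. So, for $h<h_0$, exhaustive
search finds one in polynomial time. For $h\ge h_0$, run the algorithm of
Theorem~\ref{thm:alg} with $L=h$, aborting it if it fails or exceeds its time
bound. Complete each packing found to a partition by adding singletons, and return
the best partition. The attempt $h=\OPT$ yields an H-index of at least
$\min\{(1-\eps)\alpha,\alpha-\eps\}\cdot\OPT=(\alpha-\eps)\OPT$.

For the hardness claim, apply Theorem~\ref{thm:hard} with the same $T$.
Yes-instances have $\OPT\ge h$. No-instances have $\OPT<(\alpha+\eps)h$, since
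otherwise they would have an $(\alpha h,(\alpha+\eps)h)$-packing. An
$(\alpha+\eps)$-approximation distinguishes the two cases.
\end{proof}

The measures $\fcite$ and $\ucite$ differ only through \emph{self-citations}, that
is, arcs with both ends in~$W$. This lets us transfer the results.

\begin{corollary}\label{cor:fusion}
For \textsc{Maximum H-Index}$(\fcite)$ and every fixed $\eps>0$, computing an
$(\alpha+\eps)$-approximation is NP-hard. On instances with $\sigma$
self-citations, a partition with H-index at least
\[
 \max\bigl\{\OPT/11,\ (\alpha-\eps)\OPT-\sqrt\sigma\bigr\}
\]
is computable in deterministic polynomial time.
\end{corollary}

\begin{proof}
The instances of Theorem~\ref{thm:hard} have no self-citations, which gives the
hardness. For the algorithm, assume that $\eps\le0.01$. Let $h:=\OPT$, and fix $h$
parts of an optimal partition that have at least $h$ citations each.

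At most $\sqrt\sigma$ of these parts receive more than $\sqrt\sigma$
self-citations. After deleting all self-citations, the optimum for $\ucite$ is
therefore at least $h-\sqrt\sigma$. Applying Theorem~\ref{thm:main} to this instance
gives the second bound.

For the first bound, choose for each of the $h$ parts $h$ incoming arcs with
distinct tails outside of that part. \emph{Freeze} each article of $W$ with
probability $1/2$, pairwise independently. Keep only the arcs whose head is an
unfrozen article of $W$ and whose tail is frozen or lies outside of~$W$. Each chosen
arc is kept with probability at least $1/4$, so some outcome keeps at least $h^2/4$
of them. In this outcome, at least $h/8$ parts keep at least $h/8$ chosen arcs each.
Hence, the instance formed by the kept arcs, with the unfrozen articles as its
profile, has optimum at least $h/8$ for $\ucite$. If we leave the frozen articles
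unmerged, then all citations in this instance also count under $\fcite$. We try all
outcomes of a pairwise independent sample space of polynomial size and apply
Theorem~\ref{thm:main} to each. The claim follows from $(\alpha-\eps)/8>1/11$.
\end{proof}

\section{Outlook}

With unrestricted merges, counting the union of citations instead of their sum does
create a computational barrier, but a limited one. In the worst case, it denies an
efficient manipulator about $26\%$ of the achievable H-index, and no more.

The most immediate open question is the threshold for $\fcite$, which
Corollary~\ref{cor:fusion} places between $1/11$ and~$\alpha$. A hardness bound
below $\alpha$ would make precise the sense in which this measure resists
manipulation better than $\ucite$. By the same corollary, such a bound needs
instances with $\Omega(\OPT^2)$ self-citations.

Lemma~\ref{lem:core} treats each citing article separately, so our proof is specific
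to coverage functions. We do not know whether Theorem~\ref{thm:alg} holds for all
monotone submodular citation measures and all real $T\ge1$. It also remains to find
the threshold for the cautious manipulators of~\cite{BKNSW16}, who limit their
number of merges. Finally, our constant $h_0$ exceeds any real H-index by far, and
it would be useful to have a simple algorithm that comes close to $\alpha$ on
profiles of realistic size.

\begin{thebibliography}{99}\small

\bibitem{AS98} S.~Arora and S.~Safra. Probabilistic checking of proofs: A new
characterization of NP. \emph{Journal of the ACM}, 45(1):70--122, 1998.

\bibitem{BKM16} R.~van Bevern, C.~Komusiewicz, H.~Molter, R.~Niedermeier, M.~Sorge,
and T.~Walsh. h-Index manipulation by undoing merges. In \emph{Proc.\ ECAI}, 2016.
arXiv:1604.04827.

\bibitem{BKNSW16} R.~van Bevern, C.~Komusiewicz, R.~Niedermeier, M.~Sorge, and
T.~Walsh. H-index manipulation by merging articles: Models, theory, and experiments.
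\emph{Artificial Intelligence}, 240:19--35, 2016. arXiv:1412.5498.

\bibitem{Boe26} K.~Boehmer. Submodular max-min allocation under identical
valuations. arXiv:2604.12417, 2026.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{CVZ11} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Multi-budgeted matchings
and matroid intersection via dependent rounding. In \emph{Proc.\ SODA}, 2011.

\bibitem{CJK01} J.~Csirik, D.~S. Johnson, and C.~Kenyon. Better approximation
algorithms for bin covering. In \emph{Proc.\ SODA}, 2001.

\bibitem{Edm65} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices.
\emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{FHKS02} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan.
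Approximating the domatic number. \emph{SIAM Journal on Computing}, 32(1):172--195,
2002.

\bibitem{FK25} M.~Feldman and A.~Kuhnle. Bicriteria submodular maximization.
arXiv:2507.10248, 2025.

\bibitem{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and
applications. \emph{Combinatorica}, 19(2):175--220, 1999.

\bibitem{Hir05} J.~E. Hirsch. An index to quantify an individual's scientific
research output. \emph{Proceedings of the National Academy of Sciences},
102(46):16569--16572, 2005.

\bibitem{KA13} B.~de Keijzer and K.~R. Apt. The H-index can be easily manipulated.
\emph{Bulletin of the EATCS}, 110:79--85, 2013.

\bibitem{KLMM08} S.~Khot, R.~J. Lipton, E.~Markakis, and A.~Mehta. Inapproximability
results for combinatorial auctions with submodular utility functions.
\emph{Algorithmica}, 52(1):3--18, 2008.

\bibitem{PE16} C.~Pavlou and E.~Elkind. Manipulating citation indices in a social
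context. In \emph{Proc.\ AAMAS}, 2016.

\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on
Computing}, 27(3):763--803, 1998.

\bibitem{UF23} G.~Ben Uziahu and U.~Feige. On fair allocation of indivisible goods
to submodular agents. arXiv preprint, 2023.

\bibitem{Von08} J.~Vondr\'ak. Optimal approximation for the submodular welfare
problem in the value oracle model. In \emph{Proc.\ STOC}, 2008.

\bibitem{Yan26} Y.~Yang. How hard is it to impact the impact of your paper?
arXiv:2607.22737, 2026. Preliminary version in \emph{Proc.\ IJCAI}, 2024.

\end{thebibliography}
\end{document}
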